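# Error Bounds for Label Selection on Graphs by Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We simplify the proof of the main theorem of Guillory and Bilmes [2009], which bounds prediction error on a graph by the smoothness of the true and predicted labels. Our proof is a single display, using only a definition and the reordering of a sum of four bits. It gives both inequalities of the theorem with their original constants. The original proof is already short and we keep its first step, so the saving is modest. We also show that the majority vote and clustering bounds of that paper, which had three further proofs, follow by applying the main theorem to subgraphs.

## 1 Introduction

We study the prediction of binary labels on the vertex set $V=[n]$ of a graph with symmetric, nonnegative weights $W_{i,j}$. A learner chooses a set $L\subseteq V$, observes the true labeling $y\in\{0,1\}^n$ on $L$, and outputs $\hat y\in\{0,1\}^n$, making $\|y-\hat y\|^2$ mistakes. The output is *consistent* with $L$ if $\hat y_L=y_L$. Sums over $i,j$ run over ordered pairs, and $\oplus$ is addition modulo 2.

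Guillory and Bilmes [2009] showed that a consistent prediction makes few mistakes if $y$ and $\hat y$ both cut little weight and every set of unlabeled vertices is well attached to the rest of the graph. This is their Theorem 1, and it is the starting point of their other bounds. We prove it in Section 2 and deduce their remaining error bounds in Sections 2–4. None of the proofs relies on a cited result.

## 2 General Worst Case Bound

Write $\Gamma(A,B)\triangleq\sum_{i\in A,\,j\in B}W_{i,j}$ and

$$\Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T,V\setminus T)}{|T|}.$$

A bound with denominator zero is vacuous, so we take the denominators in our bounds to be positive. A minimum over an empty family is $\infty$, and $1/\infty=0$. In particular, when $L=V$ the theorem below reads $0\le0\le0$.

**Theorem 1** (Guillory and Bilmes [2009]). *If $\hat y_L=y_L$, then*

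$$\|y-\hat y\|^2\le\frac1{2\Psi(L)}\sum_{i,j}W_{i,j}\big(|y_i-y_j|\oplus|\hat y_i-\hat y_j|\big)\le\frac1{2\Psi(L)}\Big(\sum_{i,j}W_{i,j}|y_i-y_j|+\sum_{i,j}W_{i,j}|\hat y_i-\hat y_j|\Big).$$

*Proof.* The vector $y\oplus\hat y$ is the indicator of a set $T\subseteq V\setminus L$ of size $\|y-\hat y\|^2$. By the definitions of $\Psi$ and $\Gamma$, counting each edge in both directions,

$$2\Psi(L)|T|\le2\Gamma(T,V\setminus T)=\sum_{i,j}W_{i,j}\big((y_i\oplus\hat y_i)\oplus(y_j\oplus\hat y_j)\big)=\sum_{i,j}W_{i,j}\big((y_i\oplus y_j)\oplus(\hat y_i\oplus\hat y_j)\big).\tag{1}$$

Both inequalities follow, since $a\oplus b=|a-b|\le a+b$ for bits $a,b$. $\square$

The idea of testing $\Psi$ on the set of mistakes comes from the original proof. That proof multiplies and divides by the cut value of this set, examines the edges leaving it in two cases, and enlarges the sum over those edges to a sum over all pairs. In (1) there is no quotient, so $T=\emptyset$ needs no separate treatment. Exchanging the two middle bits replaces both the case analysis and the enlargement.

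Equation (1) also shows why there is little left to remove. Fix any $\hat y$. As $y$ ranges over the labelings that agree with $\hat y$ on $L$, the set $T$ runs through each subset of $V\setminus L$ exactly once. By the equalities in (1), the first inequality of the theorem for a given $y$ is exactly

$$\Psi(L)|T|\le\Gamma(T,V\setminus T).$$

Thus the first bound is the family of inequalities defining $\Psi(L)$, written in other variables. It holds with equality if and only if $T$ is empty or attains the minimum.

We next consider the mincut predictor of Blum and Chawla [2001]. The outer inequality below is Lemma 1 of Guillory and Bilmes [2009]. The middle expression sharpens it by discarding the edges that the prediction also cuts.

**Lemma 1.** *If $\hat y$ minimizes $\sum_{i,j}W_{i,j}|\hat y_i-\hat y_j|$ among binary vectors consistent with $L$, then*

$$\|y-\hat y\|^2\le\frac1{\Psi(L)}\sum_{i,j}W_{i,j}|y_i-y_j|\big(1-|\hat y_i-\hat y_j|\big)\le\frac1{\Psi(L)}\sum_{i,j}W_{i,j}|y_i-y_j|.$$

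*Proof.* In the first bound of Theorem 1, substitute $a\oplus b=2a(1-b)+(b-a)$ with $a=|y_i-y_j|$ and $b=|\hat y_i-\hat y_j|$. The weighted sum of the terms $b-a$ is at most zero, because $y$ is a candidate in the minimization. This gives the first inequality, and $1-b\le1$ gives the second. $\square$

## 3 Graph Covering Bound

Call $L$ an *$\alpha$-cover* if $\sum_{j\in L}W_{i,j}\ge\alpha$ for every $i\notin L$. The two statements in this section carry the same numbers in Guillory and Bilmes [2009]. We obtain the first as they do.

**Corollary 1.** *If $L$ is an $\alpha$-cover, Theorem 1 holds with $\alpha$ in place of $\Psi(L)$.*

*Proof.* Every $T\subseteq V\setminus L$ has $\Gamma(T,V\setminus T)\ge\Gamma(T,L)\ge\alpha|T|$, so $\Psi(L)\ge\alpha$. $\square$

The *majority vote* prediction sets $\hat y_L=y_L$ and gives each $i\notin L$ a label $c$ maximizing $\sum_{j\in L:\,y_j=c}W_{i,j}$. Its error bound was originally proved by charging a separate set of edges to each mistake. We get it by deleting the edges that the prediction cuts.

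**Lemma 2.** *The majority vote prediction from an $\alpha$-cover $L$ satisfies*

$$\|y-\hat y\|^2\le\frac1\alpha\sum_{i,j}W_{i,j}|y_i-y_j|\big(1-|\hat y_i-\hat y_j|\big)\le\frac1\alpha\sum_{i,j}W_{i,j}|y_i-y_j|.$$

*Proof.* Let $W'_{i,j}=W_{i,j}(1-|\hat y_i-\hat y_j|)$. Each $i\notin L$ keeps at least half of its weight to $L$, so $L$ is an $\alpha/2$-cover for $W'$. Since $W'_{i,j}|\hat y_i-\hat y_j|=0$ for all $i,j$, Corollary 1 applied to $W'$ gives the first inequality. The second holds because $W'_{i,j}\le W_{i,j}$. $\square$

## 4 Normalized Cut Bound

For a nonempty cluster $S\subseteq V$, let

$$\phi(S)\triangleq\min_{\emptyset\ne T\subsetneq S}\frac{\Gamma(T,S\setminus T)}{\min(|T|,|S\setminus T|)}.$$

A *majority label* of $S$ is one that $y$ assigns to at least half of $S$. The next two results correspond to Theorems 4 and 5 of Guillory and Bilmes [2009], where each has its own computation. To reduce them to Theorem 1, we let the majority class play the role of the labeled set. The learner need not know this set, since it appears only in the analysis.

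**Theorem 2.** *Let $S_1,\dots,S_k$ partition $V$. Suppose that $\hat y$ is constant on each $S_l$, and that for each $l$ its value is a majority label of $S_l$ with probability at least $1-\delta/k$. Then, with probability at least $1-\delta$,*

$$\|y-\hat y\|^2\le\sum_l\frac1{2\phi(S_l)}\sum_{i,j\in S_l}W_{i,j}|y_i-y_j|\le\frac1{2\min_l\phi(S_l)}\sum_{i,j}W_{i,j}|y_i-y_j|.$$

*Proof.* Let $c$ be a majority label of a cluster $S$, and let $M=\{i\in S:y_i=c\}$. Every $T\subseteq S\setminus M$ has $|T|\le|S\setminus T|$, so $\Psi(M)\ge\phi(S)$ in the subgraph induced by $S$. Theorem 1 in that subgraph, with labeled set $M$ and constant prediction $c$, gives

$$|S\setminus M|\le\frac1{2\phi(S)}\sum_{i,j\in S}W_{i,j}|y_i-y_j|.\tag{2}$$

Outside an event of probability at most $k\cdot\delta/k=\delta$, every cluster receives a majority label. Summing (2) over the clusters then gives the first inequality. For the second, replace each $\phi(S_l)$ by the minimum and add the nonnegative terms for pairs in different clusters. $\square$

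**Theorem 3.** *The smaller class in a cluster $S$ makes up a fraction of $S$ no larger than*

$$\frac1{2\phi(S)|S|}\sum_{i,j\in S}W_{i,j}|y_i-y_j|.$$

*Proof.* Divide (2) by $|S|$. $\square$

This is half the bound stated in their Theorem 5, although the better constant is implicit in their Theorem 4. It is attained when the two classes are the sides of a cut achieving $\phi(S)$.

## 5 Related Work

The closest work is Guillory and Bilmes [2009], to whom the function $\Psi$ and the error bounds are due. Our proof of Theorem 1 streamlines their argument and follows the same strategy. They also remark that the bound is tight when the mistakes form a minimizing set. That remark implicitly uses the equality in (1), of which their proof establishes one direction.

The only other proof we know is that of Guillory and Bilmes [2011, Theorem 2]. It starts from the same quotient as the 2009 proof, splits the mistakes into false positives and false negatives, and then uses submodularity twice and symmetry twice. It applies to every nonnegative symmetric submodular function, which ours does not. For graphs it gives the outer bound of Theorem 1 but not the sharper bound involving $\oplus$.

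The reordering in (1) is the algebraic form of a classical fact: the edge cut of a symmetric difference is the symmetric difference of the edge cuts [Bondy and Murty, 2008, Section 2.5]. We claim no novelty for it. The proof of Lemma 1 is a version of the familiar argument that an optimal labeling cannot be improved by flipping its mistakes. Globerson et al. [2014] use that argument to recover labels from noisy observations.

Other work addresses how to choose $L$ so that $\Psi(L)$ is large. Cesa-Bianchi et al. [2010] give a constant factor approximation on unweighted trees. Guillory and Bilmes [2011] and Cohen-Addad et al. [2025] treat general graphs by exceeding the label budget by a logarithmic factor. John et al. [2026] give an $\tilde O(\log^{1.5}n)$ approximation within the budget for polynomially bounded weights. Theorem 1 turns each of these guarantees into a bound on prediction error.
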